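\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\defax}{\equiv\joinrel\equiv}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cl}[1]{\mathsf{#1}}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{The Domain Complexity of Bayesian Networks \\ Specified by Conjunctive Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference in Bayesian networks given by logical definitions, with the domain size written in binary. Cozman and Mau\'a proved this problem $\cl{PEXP}$-complete for function-free first-order logic when the specification or the query is part of the input, and left open the case where only the domain varies. We show that completeness holds with the specification, the query and the threshold all fixed. It holds even if definitions use only conjunction, existential quantification and three logical variables, every assessed probability is $1/2$, and the query has only positive assignments. The third variable is needed unless $\cl{EXP}=\cl{PSPACE}$, as inference with a fixed two-variable specification lies in the counting hierarchy. We also show that monadic specifications have polynomial query complexity, answering another open question, and that the tractability of positive queries in DL-Lite extends to binary domain sizes when role probabilities come from a fixed finite set.
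\end{abstract}

\section{Introduction}

A few logical definitions, together with a few probability values, can describe a Bayesian network over a population of any size. Plate models and probabilistic relational models are used in this way: the model is written once, and then applied to whatever population is at hand. Thus one would like to know which constructs of a modeling language make inference expensive as the population grows.

Cozman and Mau\'a \cite{CM} mapped out much of this territory. Their most general result is that inference with function-free first-order definitions is $\cl{PEXP}$-complete, and it remains so for a fixed specification if the domain size is in binary \cite[Theorems 4 and 6]{CM}. At the other end, they found that inference is polynomial if definitions use only conjunction and a limited existential quantifier, the query is positive, and the domain size is in unary \cite[Theorems 1 and 17]{CM}. Two matters remained unclear. First, their exponential lower bounds use negation and universal quantification, so one might hope that a language without those constructs would be cheaper. Second, their $\cl{PEXP}$-hardness proofs place the input of a Turing machine in the specification or in the query. For the case where only the binary domain size varies they gave a conditional lower bound, and posed the exact complexity as an open problem.

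In this paper we settle both matters with one theorem. To see the kind of specification involved, take a population of researchers and papers, where each fact $\cl{wrote}(x,y)$ holds independently with some probability, and define
\begin{align*}
\cl{coauthor}(x,y) &\defax \exists z: \cl{wrote}(x,z)\wedge \cl{wrote}(y,z),\\
\cl{conflict}(x,y) &\defax \exists z: \cl{coauthor}(x,z)\wedge \cl{wrote}(z,y).
\end{align*}
We learn that a few ground atoms are true, and we ask whether another one is more likely true than false in a population of size $N$. There are three logical variables here, and there is no negation, disjunction or equality. We show that one fixed question of this form is $\cl{PEXP}$-complete as a function of $N$ alone.

Section \ref{sec:notation} fixes notation. Section \ref{sec:conj} presents the main theorem and compares it with previous work. Section \ref{sec:fewer} shows that complexity drops when we remove a logical variable or keep only unary relations, and Section \ref{sec:dllite} does the same for DL-Lite. Section \ref{sec:conclusion} lists remaining questions.

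{\em Proofs are deferred to Appendix \ref{app:proofs}; the counting result behind the main theorem is proved in Appendix \ref{app:patterns}.}

\section{Some notation and background}\label{sec:notation}

We adopt the framework of \cite{CM}. Logical variables are called {\em logvars}. A {\em relational Bayesian network specification} gives each relation $X$ of a finite vocabulary either a {\em definition axiom} $X(\vec{x})\defax\phi(\vec{x})$, where $\vec{x}$ lists the distinct free logvars of $\phi$, or an {\em assessment} $\pr{X(\vec{x})=1}=\alpha$ with rational $\alpha$. In the second case $X$ is a {\em root}. Definitions must be acyclic and contain no constants. On the domain $\{1,\dots,N\}$, the ground atoms of roots are independent, and they determine all other ground atoms. We say a specification is {\em fair} if all of its assessments equal $1/2$.

An {\em assignment} sets a ground atom to $1$ (a {\em positive} assignment) or to $0$ (a {\em negative} one). A {\em query} is a pair $(\Q,\E)$ of sets of assignments, and it is positive if all of them are. An inference decides whether $\pr{\Q|\E}>\gamma$ for a rational $\gamma$. We read this as $\pr{\Q,\E}>\gamma\pr{\E}$, and we reject if the query mentions an element outside the domain. For definitions in a language $\mathcal{L}$ there are three versions of the problem:
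\begin{itemize}
\item in $\cl{INF}[\mathcal{L}]$ ({\em inferential} complexity) everything is input;
\item in $\cl{QINF}[\mathcal{L}]$ ({\em query} complexity) the specification is fixed;
\item in $\cl{DINF}[\mathcal{L}]$ ({\em domain} complexity) the specification and the query are fixed.
\end{itemize}
The last two are families of problems. A family is in a class if all its members are, and it is hard if some member is. All reductions are polynomial-time many-one reductions.

We write $\cl{FFFO}$ for function-free first-order logic with equality, and $\cl{FFFO}^k$ for its fragment with $k$ logvar symbols, which may be reused. A specification is {\em monadic} if no relation has arity above one.

The classes $\cl{PP}$ and $\cl{PEXP}$ contain the languages decided by majority of computation paths of a nondeterministic machine, in polynomial and in exponential time respectively. The class $\cl{PP}_1$ contains the languages in $\cl{PP}$ over a one-letter alphabet. The {\em counting hierarchy} $\cl{CH}$ is the union of $\cl{PP}$, $\cl{PP}^{\cl{PP}}$, and so on \cite{Wagner}. We have $\cl{CH}\subseteq\cl{PSPACE}\subseteq\cl{EXP}\subseteq\cl{NEXP}\subseteq\cl{PEXP}$.

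\section{Conjunctive languages: Inferential, query, and domain complexity}\label{sec:conj}

Consider first the open problem about $\cl{DINF}[\cl{FFFO}]$. With all of first-order logic at our disposal it has a short solution, because a Turing machine can read its input from the digits of the domain size.

\begin{Proposition}\label{prop:fffo}
$\cl{DINF}[\cl{FFFO}^3]$ is $\cl{PEXP}$-complete when the domain size is in binary, even for relations of arity at most two.
\end{Proposition}

The proof asserts that a relation is a linear order, that every element but the last has a successor, and that every cell of a grid holds a symbol. None of this can be said in the following language.

\begin{Definition}
The language $\cl{CONJ}^k$ consists of the formulas built from relational atoms by conjunction and existential quantification, with at most $k$ logvar symbols. Equality is not allowed.
\end{Definition}

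Thus $\cl{CONJ}^0$ is the language $\cl{Prop}(\wedge)$ of \cite{CM}, their tractable language $\cl{DLLite^{nf}}$ is contained in $\cl{CONJ}^2$, and the example in the introduction is in $\cl{CONJ}^3$. Here is our main result.

\begin{Theorem}\label{thm:main}
There are a fair specification based on $\cl{CONJ}^3$, with relations of arity at most three, and a positive query $(\Q,\E)$, with $\Q$ a single assignment, such that the set
\[
\{N : \pr{\Q|\E}>1/2 \mbox{ on the domain of size } N\}
\]
is $\cl{PEXP}$-complete when $N$ is in binary, and $\cl{PP}_1$-complete when $N$ is in unary.
\end{Theorem}

Hence, for every language between $\cl{CONJ}^3$ and $\cl{FFFO}$, inferential, query and domain complexity are all $\cl{PEXP}$-complete for binary domain sizes, even with positive queries. This strengthens the binary case of \cite[Theorem 4]{CM} and \cite[Theorem 6]{CM}, and it turns the conditional bound of \cite[Theorem 8]{CM} into a completeness result. With no complexity assumption, the binary problem has no polynomial-time algorithm, nor even polynomial-size circuits \cite{BFT}. The unary statement strengthens the hardness parts of \cite[Theorems 9 and 13]{CM} in the same way.

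The theorem may look implausible, since a conjunctive sentence is almost surely true on a large domain. The computation is hidden in the small probability that such a sentence {\em fails}. We build a sentence whose likeliest way of failing is for about $\sqrt{N}$ elements to form a linear order and to carry a run of a Turing machine. The probability of failure is then nearly proportional to the number of runs. A positive query can compare two such probabilities, one for accepting and one for rejecting runs.

In this construction $\pr{\Q|\E}$ is extremely close to $1/2$. With one negative assignment, even a rough estimate is hard to obtain:

\begin{Theorem}\label{thm:gap}
There are a fair specification based on $\cl{CONJ}^3$ and a query with exactly one negative assignment such that, for each fixed $\delta\in(0,1/2)$, it is $\cl{NEXP}$-hard to distinguish $\pr{\Q|\E}>1-\delta$ from $\pr{\Q|\E}<\delta$, given $N$ in binary.
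\end{Theorem}

A few comments on related work are in order.

\paragraph{Lifted inference}
The closest results are by Beame et al.\ \cite{Beame} and by Jaeger \cite{Jaeger}. Beame et al.\ give a three-variable sentence whose model counting problem is $\#\cl{P}_1$-complete, and derive a conjunctive query whose {\em weighted} model counting problem is $\#\cl{P}_1$-hard \cite[Theorem 3.1, Corollary 3.2]{Beame}. That derivation uses negative weights, interpolation and inclusion--exclusion. It needs many exact values, at varying weights, so it does not give hardness for one comparison at fixed probabilities. Jaeger rules out polynomial lifted inference, even approximate, for weighted formulas without quantifiers or equality, assuming $\cl{NETIME}\neq\cl{ETIME}$; his weights depend on the domain size. Later work has extended the tractable two-variable fragment \cite{Kuzelka21}, and has found hard extensions of it with axioms or function symbols \cite{Kuang,Kuzelka26}. That work concerns counting with the domain size in unary.

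\paragraph{Descriptive complexity}
Cozman and Mau\'a also showed that first-order specifications capture $\cl{PP}$ \cite{CM19}. Proposition \ref{prop:fffo} is close in spirit to that theorem, and to the characterization of spectra by Jones and Selman \cite{JS}. These arguments rely on the full syntax of first-order logic. The substance of Theorem \ref{thm:main} is that nearly all of that syntax can be removed.

\paragraph{Origins of the techniques}
Letting the intended configurations dominate by weight is an idea found in \cite[Theorem 2]{CM} and in \cite{Jaeger}, where weights push a partial function to be total. We produce such weights from fair coins with existential quantifiers, and bound the contribution of faulty configurations in the manner of Peierls \cite{Peierls}. Dummy facts that let one conjunction stand for several alternatives are a familiar device in database theory; see for instance \cite{GP}. Computations have also been encoded in extremal structures to prove undecidability in Tur\'an theory \cite{LiLiu}.

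\section{The complexity of two-variable and monadic specifications}\label{sec:fewer}

Can Theorem \ref{thm:main} be pushed further? Without quantifiers, the domain size is irrelevant to a fixed query \cite[Theorem 15]{CM}. With two logvars, inferential complexity is still $\cl{PEXP}$-complete \cite[proof of Theorem 4]{CM}, and the usual lifted algorithms \cite{VdB11,VMD} take time exponential in the length of $N$ even for a fixed specification. However:

\begin{Theorem}\label{thm:two}
$\cl{QINF}[\cl{FFFO}^2]$ and $\cl{DINF}[\cl{FFFO}^2]$ are in $\cl{CH}$ when the domain size is in binary.
\end{Theorem}

So three logvars are necessary for $\cl{PEXP}$-hardness of a fixed specification, unless $\cl{PEXP}=\cl{CH}$ (which would imply $\cl{EXP}=\cl{PSPACE}$). This is so even if all connectives and all queries are allowed.

Now consider arity. Monadic specifications have $\cl{PEXP}$-complete inferential complexity for binary domain sizes. Their query complexity was left open in \cite[Section 5]{CM}, as was that of $\cl{FFFO}^1$. For unary domain sizes, a polynomial bound is to be expected from work on evidence about unary relations \cite{VD}. It holds for binary sizes as well:

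\begin{Theorem}\label{thm:monadic}
The query complexity of monadic $\cl{FFFO}$, and that of $\cl{FFFO}^1$, is in $\cl{P}$, even when the domain size is in binary.
\end{Theorem}

In particular, the bound on arity in Proposition \ref{prop:fffo} is optimal.

\section{Specifications based on DL-Lite, with large domains}\label{sec:dllite}

A formula of $\cl{DLLite^{nf}}$ is a conjunction of formulas of the forms $X(x)$, $\exists y:R(x,y)$ and $\exists y:R(y,x)$. The binary relations $R$ are roots, and are called {\em roles}. For unary domain sizes, \cite[Theorem 17]{CM} states that $\cl{DINF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$, and that $\cl{INF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$ for positive queries. For binary sizes the probabilities have exponentially many digits, so we cannot write them down. We can still compare them exactly with a threshold:

\begin{Theorem}\label{thm:dllite}
Suppose the domain size is in binary. If role probabilities come from any fixed finite set, then $\cl{INF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$ for positive queries. With no condition on probabilities, $\cl{QINF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$ for positive queries, and $\cl{DINF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$.
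\end{Theorem}

The condition holds, for instance, if role probabilities have at most ten decimal places; assessments of unary relations are unrestricted. The proof shows that the answer stops changing once $N$ exceeds a polynomial in the size of the rest of the input.

Table \ref{table:results} gathers our results.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Language ($N$ in binary) & Inferential & Query & Domain\\ \hline\hline
$\cl{FFFO}$ & $\cl{PEXP}^{*}$ & $\cl{PEXP}^{*}$ & $\cl{PEXP}$\\ \hline
$\cl{CONJ}^3$, fair, positive query & $\cl{PEXP}$ & $\cl{PEXP}$ & $\cl{PEXP}$\\ \hline
$\cl{FFFO}^2$ & $\cl{PEXP}^{*}$ & in $\cl{CH}$ & in $\cl{CH}$\\ \hline
monadic $\cl{FFFO}$ & $\cl{PEXP}^{*}$ & in $\cl{P}$ & in $\cl{P}$\\ \hline
$\cl{DLLite^{nf}}$, positive query & in $\cl{P}^{\dagger}$ & in $\cl{P}$ & in $\cl{P}$\\ \hline
\end{tabular}
\end{center}
\caption{Complexity for binary domain sizes. An entry $\cl{PEXP}$ means completeness. Starred entries are from \cite{CM}. The entry with a dagger assumes a fixed finite set of role probabilities.}
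\label{table:results}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For binary domain sizes, the whole complexity of first-order specifications is already present in one conjunctive specification with three logvars and one positive query. Thus the cost of a large domain cannot be avoided by banning negation, disjunction or equality. It can be reduced by limiting logvars or arity, and for monadic and DL-Lite specifications it can be brought down to a polynomial in the number of digits of $N$.

Some questions remain. We do not know whether Theorem \ref{thm:main} holds with relations of arity two. The query complexity of $\cl{FFFO}^2$ for binary sizes is $\cl{PP}$-hard \cite[Theorem 12]{CM} and in $\cl{CH}$, but we have not located it exactly. Nor do we know whether the condition on role probabilities in Theorem \ref{thm:dllite} can be dropped.

\appendix

\section{Proofs}\label{app:proofs}

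We begin with the machines that we simulate. A {\em standard machine} is a nondeterministic Turing machine with one tape, infinite to the right, and with two distinguished halting states $q_+$ and $q_-$ (there may be other halting states). On a binary word $w=w_1\dots w_n$, it starts at the left end of the tape
\[
1\,w_1\,1\,w_2\,\dots\,1\,w_n\,0\,0\,0\,\dots.
\]
We require that it never moves off the tape and that all paths halt in $O(2^n)$ steps. Let $h_+(w)$ and $h_-(w)$ count the paths that end in $q_+$ and in $q_-$. Define $M(w)$ so that the tape above lists the binary digits of $M(w)-1$, least significant first. Then $4^{n-1}<M(w)\leq 4^n$, so for long $w$ all paths halt within $M(w)-1$ steps.

\begin{Lemma}\label{lem:machine}
There is a standard machine with $h_+(w)\neq h_-(w)$ for all $w$, such that every language in $\cl{PEXP}$ reduces to $\mathcal{X}=\{w:h_+(w)>h_-(w)\}$, and every language in $\cl{PP}_1$ reduces to $\mathcal{X}$ by mapping $1^n$ to a word of length $O(\log n)$. Each reduction can be made to output only words longer than a prescribed constant.
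\end{Lemma}
\begin{proof}
On $w=1^e01^t0v$, simulate the $e$th one-tape nondeterministic machine on $v$, path for path, for $2^{\lfloor t/\kappa\rfloor}$ steps. Universal simulation has polynomial overhead, so for a large enough constant $\kappa$ this takes $O(2^{|w|})$ steps. Send the paths that have accepted to $q_+$. Send all other paths, and malformed inputs, to $q_-$. Finally, duplicate every path and add one path to $q_-$. This removes ties and does not change $\mathcal{X}$.

For a language in $\cl{PEXP}$, fix $e$, let $v$ be the input, and take $t$ polynomial in $|v|$. For a language in $\cl{PP}_1$, let $v$ be $n$ in binary, fix a machine that first expands $v$ into $1^n$, and take $t=O(\log n)$. In both cases $t$ can be increased freely.
\end{proof}

A {\em pattern} is a formula of $\cl{CONJ}^3$ with the single free logvar $x$. It is {\em connected} if, after bound logvars are renamed apart, the graph that joins logvars sharing an atom is connected. A structure {\em avoids} a set of patterns if none of its elements satisfies any of them. The next lemma is proved in Appendix \ref{app:patterns}. Unless stated otherwise, $o(1)$ refers to $|w|\to\infty$.

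\begin{Lemma}\label{lem:patterns}
For each standard machine there are a finite vocabulary $\mathcal{R}$ of binary and ternary relations, finite sets $\Pi_+$ and $\Pi_-$ of connected patterns over $\mathcal{R}$, a positive integer $c$, and an integer-valued cubic polynomial $g_0$, with the following properties. The cubic coefficient of $g_0$ is at least $2c$ and its quadratic coefficient is nonnegative. For each $m\geq 0$, a uniformly random $\mathcal{R}$-structure on $m$ elements avoids $\Pi_\pm$ with probability
\[
m!\,2^{-g_0(m)}f_\pm(m),
\]
where $0\leq f_\pm(m)\leq 2^{cm}$ and $f_\pm(M(w))=h_\pm(w)+o(1)$.
\end{Lemma}

To avoid several patterns is to falsify a disjunction. We must obtain the same effect by falsifying a single conjunctive sentence, without using more logvars. This is the central step.

\begin{Lemma}\label{lem:spec}
For each standard machine there are a fair specification based on $\cl{CONJ}^3$, with arities at most three and with two defined propositions $A_+$ and $A_-$; a set $\E_0$ of positive assignments to root atoms; a ground root atom $C$ not mentioned in $\E_0$; and a polynomial-time computable integer $N(w)=2^{O(|w|)}$, with the following properties. For long $w$, on the domain of size $N(w)$, and conditionally on $\E_0$:
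\begin{enumerate}
\item[(a)] $C$ implies $A_+$, and the pair $(C,A_+)$ is independent of $A_-$;
\item[(b)] the probabilities $\varepsilon_\pm$ of $\{A_\pm=0\}$ tend to zero, and $\varepsilon_\pm=\lambda(w)\,(h_\pm(w)+o(1))$, where $\lambda(w)>0$ is the same for both signs.
\end{enumerate}
\end{Lemma}
\begin{proof}
We carry out the following construction once for each sign, on disjoint vocabularies, and take the union. We omit the sign.

\medskip\noindent{\em The specification.}
Take as roots the relations in $\mathcal{R}$, a unary relation $Z$ and a binary relation $U^*$, and define
\[
U(x)\defax\exists y:U^*(x,y).
\]
Consider these patterns:
\begin{enumerate}
\item[(i)] $Z(x)$;
\item[(ii)] for each $R\in\mathcal{R}$ and each ordered pair of distinct argument positions, the pattern stating that some true $R$-atom has $x$ in the first of these positions and an element of $Z$ in the second (for example, $\exists y:\exists z:R(y,x,z)\wedge Z(z)$);
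\item[(iii)] the patterns in $\Pi$.
\end{enumerate}
Relativize each one to $U$: conjoin $U(x)$, and replace each subformula $\exists v:\phi$ by $\exists v:U(v)\wedge\phi$. Use the results as definitions of unary relations $B_1,\dots,B_k$, with each result used {\em at least twice}. By repeating definitions, make $k$ the same for both signs. Add ternary roots $G^*_1,\dots,G^*_k$ and the definitions
\[
G_j(x,y)\defax\exists z:G^*_j(x,y,z),
\qquad
A\defax\exists x:\bigwedge_{j=1}^k\bigl(\exists y:G_j(x,y)\wedge B_j(y)\bigr).
\]
All assessments are $1/2$. Denote the element $k+1$ by $\star$. Let $\E_0$ set to $1$ the atoms
\[
U^*(\star,\star),\qquad Z(\star),\qquad R(\star,\dots,\star)\ \ (R\in\mathcal{R}),\qquad
G^*_j(i,\star,\star)\ \ (1\leq i,j\leq k,\ i\neq j).
\]
All probabilities below are conditional on $\E_0$. Note that $\star$ belongs to every $B_j$, as we can send all logvars to $\star$.

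Let $C$ be the atom $G^*_1(1,\star,\star)$ in the copy with sign $+$. If $C$ holds, then $A_+$ is witnessed by $x=1$ and $y=\star$. The two copies are independent, so (a) holds.

\medskip\noindent{\em Summing out the $G^*_j$.}
Write $\theta=2^{-N}$. Fix all roots other than the $G_j^*$, and let $n_j=|B_j|\geq1$. The events $\exists y:G_j(x,y)\wedge B_j(y)$, for distinct pairs $(j,x)$, depend on disjoint sets of root atoms. Such an event is certain if $x\leq k$ and $x\neq j$; otherwise it fails with probability $\theta^{n_j}$. So $A$ fails with probability
\begin{equation}\label{eq:fail}
\theta^{n_1+\dots+n_k}\Bigl(1-\prod_{j=1}^k(1-\theta^{n_j})\Bigr)^{N-k}.
\end{equation}
Let $K$ be the value of this expression when all $n_j$ equal $1$; then $0<K\leq\theta$. Call an element {\em bad} if it differs from $\star$ and belongs to some $B_j$. Bad elements are in $U$. If there are $b$ of them, then $\sum_j n_j\geq k+2b$, because each definition is used twice. The second factor in (\ref{eq:fail}) does not increase with any $n_j$. Hence (\ref{eq:fail}) equals $K$ if $b=0$, and it is at most $K\theta^{2b}$ in general. In particular $\varepsilon\leq\theta$.

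\medskip\noindent{\em Discarding bad elements.}
Call a set $V$ of elements, with $\star\notin V$, {\em clean} if:
\begin{itemize}
\item $Z$ is false throughout $V$;
\item every $\mathcal{R}$-atom over $V\cup\{\star\}$ that mentions both $\star$ and an element of $V$ is false;
\item the $\mathcal{R}$-structure induced on $V$ avoids $\Pi$.
\end{itemize}
These three events are independent of each other and of $U$. If $|V|=m$, the second one concerns $\mu(m)=\sum_{R}((m+1)^{r_R}-m^{r_R}-1)$ atoms, where $r_R$ is the arity of $R$. So $V$ is clean with probability
\[
m!\,2^{-g(m)}f(m),\qquad\mbox{where } g(m)=g_0(m)+m+\mu(m).
\]

We use two facts. First, the set of elements of $U\setminus\{\star\}$ that are not bad is always clean. Indeed, a failure of one of the three conditions would make one of its elements bad, through (i), (ii) or (iii) respectively.

Second, if $V=U\setminus\{\star\}$ is clean, then no element is bad. Patterns (i) and (ii) fail on $V$ by the first two conditions, as $\star$ is the only element of $U\cap Z$. A true $\mathcal{R}$-atom over $U$ has all its arguments in $V$ or all equal to $\star$. So if a connected pattern holds within $U$ at an element of $V$, all its witnesses lie in $V$, and the third condition excludes this for (iii).

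For each $V$ with $\star\notin V$ we have $\pr{U\setminus\{\star\}=V}=\theta^{N-1}(2^N-1)^{|V|}$. Put
\[
t_m=\binom{N-1}{m}\,m!\,(2^N-1)^m\,2^{-g(m)},
\qquad
\Sigma=\sum_{m=0}^{N-1}t_m f(m).
\]
The second fact gives $\varepsilon\geq K\theta^{N-1}\Sigma$. For an upper bound, split outcomes according to the set $B$ of bad elements and the set $V=U\setminus(B\cup\{\star\})$. The first fact gives
\[
\varepsilon\leq\sum_{V,B}K\theta^{2|B|}\,\theta^{N-1}(2^N-1)^{|V|+|B|}\,\pr{V\mbox{ is clean}}.
\]
As $\theta^2(2^N-1)\leq\theta$, the sum over $B$ contributes a factor of at most $(1+\theta)^N$. Therefore
\begin{equation}\label{eq:sandwich}
K\theta^{N-1}\Sigma\;\leq\;\varepsilon\;\leq\;(1+\theta)^N K\theta^{N-1}\Sigma.
\end{equation}

\medskip\noindent{\em Choosing the domain size.}
We select $N$ so that one term dominates $\Sigma$. Write $M=M(w)$ and $\nabla(m)=g(m)-g(m-1)$. As $\mu$ has degree at most two and nonnegative coefficients, the conditions on $g_0$ give $\nabla(m+1)-\nabla(m)\geq 12cm$ for $m\geq1$. Take
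\[
N=N(w)=\nabla(M)+4cM.
\]
This is computable in polynomial time, and $N=\Theta(M^2)$. For $1\leq m\leq N-1$,
\[
t_m/t_{m-1}=(N-m)(2^N-1)\,2^{-\nabla(m)}.
\]
Let $w$ be long. If $m\leq M$, then $N-m\geq2$, and this ratio is at least $2^{N-\nabla(M)}=2^{4cM}$. If $m>M$, it is at most $N2^{N-\nabla(M+1)}\leq N2^{-8cM}\leq2^{-4cM}$. Hence $t_m\leq t_M2^{-4cM|m-M|}$ for all $m$. For $m\neq M$ we also have $f(m)\leq2^{cm}\leq2^{2cM|m-M|}$. Thus
\[
\sum_{m\neq M}t_mf(m)\leq 2t_M\sum_{j\geq1}2^{-2cMj}=o(t_M),
\]
and $\Sigma=t_M(h(w)+o(1))$.

Finally, $(1+\theta)^N=1+O(N2^{-N})$, while $\Sigma/t_M=O(2^{cM})$ and $N=\Theta(M^2)$. So the two bounds in (\ref{eq:sandwich}) differ by $o(\lambda)$, where $\lambda=K\theta^{N-1}t_M$. Neither $N$ nor $\lambda$ depends on the sign, and (b) follows.
\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:main}.}
{\em There are a fair specification based on $\cl{CONJ}^3$, with arities at most three, and a positive query with $\Q$ a single assignment, such that deciding $\pr{\Q|\E}>1/2$ from $N$ is $\cl{PEXP}$-complete for binary $N$ and $\cl{PP}_1$-complete for unary $N$.}
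\begin{proof}
Membership holds for all of $\cl{FFFO}$ \cite[Theorems 4 and 9]{CM}. For hardness, apply Lemma \ref{lem:spec} to the machine of Lemma \ref{lem:machine}. Recall that $C$ is $G_1^*(1,\star,\star)$ in the copy with sign $+$. Using that relation, define $Y(x,y)\defax G_1^*(x,y,y)\wedge A_-$. Take
\[
\Q=\{Y(1,\star)=1\},\qquad \E=\E_0\cup\{A_+=1\}.
\]
By Lemma \ref{lem:spec}(a), $\pr{\E}>0$ and
\[
\pr{\Q|\E}=\frac{\pr{C=1,A_-=1\,|\,\E_0}}{\pr{A_+=1\,|\,\E_0}}=\frac12\cdot\frac{1-\varepsilon_-}{1-\varepsilon_+}.
\]
This exceeds $1/2$ exactly when $\varepsilon_+>\varepsilon_-$. The numbers $h_+(w)$ and $h_-(w)$ are distinct integers. So by Lemma \ref{lem:spec}(b), for all long enough $w$, we have $\varepsilon_+>\varepsilon_-$ on the domain of size $N(w)$ if and only if $w\in\mathcal{X}$.

Composing $w\mapsto N(w)$ with the reductions of Lemma \ref{lem:machine} gives $\cl{PEXP}$-hardness. For a language in $\cl{PP}_1$ and input $1^n$, we have $|w|=O(\log n)$, so $N(w)$ can be written in unary in polynomial time.
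\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:gap}.}
{\em There are a fair specification based on $\cl{CONJ}^3$ and a query with one negative assignment such that, for each $\delta\in(0,1/2)$, distinguishing $\pr{\Q|\E}>1-\delta$ from $\pr{\Q|\E}<\delta$ is $\cl{NEXP}$-hard for binary $N$.}
\begin{proof}
Take the universal simulation in the proof of Lemma \ref{lem:machine}. Deciding whether some simulated path accepts is $\cl{NEXP}$-hard, even on words longer than any given constant. Split each accepting path into $2^{|w|}$ paths that end in $q_+$, send all other paths to a third halting state, and add one path that ends in $q_-$. Then $h_-(w)=1$, and $h_+(w)$ is either $0$ or at least $2^{|w|}$.

Apply Lemma \ref{lem:spec} to this machine, define $Y\defax A_+\wedge A_-$, and take $\Q=\{A_-=1\}$ and $\E=\E_0\cup\{Y=0\}$. On the domain of size $N(w)$,
\[
\pr{\Q|\E}=\frac{\varepsilon_+(1-\varepsilon_-)}{\varepsilon_+(1-\varepsilon_-)+\varepsilon_-}=\frac{h_+(w)}{h_+(w)+1}+o(1).
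\]
This is $1-o(1)$ if some simulated path accepts, and $o(1)$ otherwise.
\end{proof}

In the remaining proofs, $\mathbf{A}$ stands for either $\Q\cup\E$ or $\E$. Call an element {\em named} if it appears in the query. By symmetry we may assume that the named elements are $1,\dots,\ell$, and we write $n=N-\ell$.

\medskip\noindent{\bf Theorem \ref{thm:two}.}
{\em $\cl{QINF}[\cl{FFFO}^2]$ and $\cl{DINF}[\cl{FFFO}^2]$ are in $\cl{CH}$ for binary $N$.}
\begin{proof}
Say that a family of integers indexed by strings is {\em definable} if its members have at most exponentially many bits, and if their signs and their bits (addressed in binary) can be decided in $\cl{CH}$. Polynomial-time computable families are definable. Definable families are closed under sums and products over exponentially many indices, and under integer division. These closure properties follow from the uniform constant-depth threshold circuits for iterated addition, iterated multiplication and division \cite{HAB}; see \cite{Burgisser}. In particular, powers and multinomial coefficients with binary arguments are definable.

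Let $\Phi$ be the conjunction of the universally closed definition axioms. Give a root atom with assessment $a/b$ the weight $a$ when true and $b-a$ when false. Give defined atoms the weight $1$ in both cases. The total weight $W(\mathbf{A})$ of the models of $\Phi$ that satisfy $\mathbf{A}$ is $\pr{\mathbf{A}}$ times a positive number that does not depend on $\mathbf{A}$. For $\gamma=\gamma_1/\gamma_2$ with $\gamma_2>0$, we need the sign of $\gamma_2W(\Q\cup\E)-\gamma_1W(\E)$. So it suffices to show that $W(\mathbf{A})$ is definable.

By Skolemization for weighted model counting \cite{VMD} (see also \cite[Appendix C]{Beame}), we can replace the two-variable sentence $\Phi$ by $\forall x:\forall y:\psi(x,y)$, with $\psi$ quantifier-free. This adds new relations with weights $\pm1$, and preserves $W(\mathbf{A})$ for every $N$ and every $\mathbf{A}$ over the original vocabulary. Ground atoms with three or more distinct arguments do not occur in groundings of $\psi$, and they contribute a product of powers. There are constantly many ways to fix the relations of arity zero; fix one that agrees with $\mathbf{A}$.

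We now use the usual decomposition by types \cite{VdB11,Beame}. The {\em type} of an element is the list of values of the atoms that mention only that element; number the types $1,\dots,T$. Let $v_i$ be the weight of type $i$, or $0$ if this type violates $\psi(x,x)$. For distinct $a,b$ of types $i,j$, let $r_{ij}=r_{ji}$ be the total weight of the ways to set the atoms that mention exactly $a$ and $b$ so that $\psi(a,b)\wedge\psi(b,a)$ holds. For a choice $\sigma$ of types for the named elements, let $\nu(\sigma)$ be the product of these weights over named elements and unordered named pairs, counting only values that agree with $\mathbf{A}$. It is computable in polynomial time. The remaining weight is
\[
\sum_{\sigma}\nu(\sigma)\sum_{n_1+\dots+n_T=n}\binom{n}{n_1,\dots,n_T}
\prod_{i}\Bigl(v_i\prod_{a=1}^{\ell}r_{i\sigma(a)}\Bigr)^{n_i}r_{ii}^{\binom{n_i}{2}}\prod_{i<j}r_{ij}^{n_in_j},
\]
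with $0^0=1$. All indices and exponents have polynomial length, so this is definable.
\end{proof}

The last two theorems share a lemma on signs. It uses Baker's theorem in the following form \cite[Theorem 3.1]{Baker}: for fixed positive rationals $q_1,\dots,q_r$ there is an integer $\kappa_0$ such that, for $s\geq2$ and integers $e_i$ with $|e_i|\leq s$, the number $\sum_ie_i\ln q_i$ is zero or has absolute value at least $s^{-\kappa_0}$.

\begin{Lemma}\label{lem:sign}
Fix positive rationals $q_1,\dots,q_r$. There is an integer $\kappa$ with the following property. Let $s\geq2$, and let $P$ be an integer polynomial of degree at most $s$ whose coefficients have absolute sum at most $2^s$. Then $P(q_1^n,\dots,q_r^n)$ has the same sign for all $n\geq s^\kappa$.
\end{Lemma}
\begin{proof}
Collect terms to get $\sum_\beta c_\beta\beta^n$, with distinct bases $\beta=\prod_iq_i^{e_i}$ and nonzero integers $c_\beta$. If the sum is empty there is nothing to prove. Otherwise let $\beta_0$ be the largest base. Each other base has $\ln(\beta_0/\beta)\geq s^{-\kappa_0}$. For $n\geq s^{\kappa_0+1}$, the other terms have total absolute value at most $2^s\exp(-s)\beta_0^n<\beta_0^n$. So the sign is that of $c_{\beta_0}$.
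\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:monadic}.}
{\em The query complexity of monadic $\cl{FFFO}$, and that of $\cl{FFFO}^1$, is in $\cl{P}$ for binary $N$.}
\begin{proof}
In $\cl{FFFO}^1$, definitions mention only atoms $R(x,\dots,x)$, which we can treat as unary. All other ground atoms are independent roots without children, and assignments to them contribute an easily computed factor. So consider a fixed monadic specification.

Unfold the definitions into formulas over the roots, of quantifier rank at most $\rho$. Let the types $1,\dots,T$ be the joint values of the unary roots, with probabilities $p_1,\dots,p_T$, and let $n_i$ be the number of elements of type $i$. By the Ehrenfeucht--Fra\"{\i}ss\'e game, the truth of an unfolded formula at an element depends only on the roots of arity zero, the type of that element, and the numbers $\min(n_i,\rho+1)$.

Split $\pr{\mathbf{A}}$ according to the roots of arity zero and these truncated numbers. Replace the indicator of $n_i>\rho$ by one minus the indicators of $n_i=0,\dots,n_i=\rho$. We obtain a linear combination of constantly many probabilities of events of this form: each named element $a$ has its type in a set $T_a$, and $n_i=j_i$ for all $i$ in a set $I$, where $j_i\leq\rho$. Such a probability is the coefficient of $\prod_{i\in I}z_i^{j_i}$ in
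\[
\Bigl(\beta+\sum_{i\in I}p_iz_i\Bigr)^{n}\;\prod_{a=1}^{\ell}\sum_{i\in T_a}p_iz_i,
\]
where $\beta=\sum_{i\notin I}p_i$ and $z_i=1$ for $i\notin I$. This coefficient equals $\sum_{j\leq\min(n,\rho T)}c_j\binom{n}{j}\beta^{n-j}$, with rationals $c_j$ computable in polynomial time.

If $n\leq\rho T$, evaluate directly. Otherwise the terms with $\beta=0$ vanish, and we can write
\[
\pr{\Q,\E}-\gamma\pr{\E}=\sum_\beta d_\beta\,\beta^n,
\]
where $\beta$ ranges over a fixed set of positive rationals, and the rationals $d_\beta$ are computed in polynomial time from the input (including $n$ in binary). Now hold the $d_\beta$ fixed, clear their denominators, and apply Lemma \ref{lem:sign} to the resulting linear polynomial. For an $s$ that is polynomial in the input length, we may replace the exponent $n$ by $\min(n,s^\kappa)$ without changing the sign. The sum can then be evaluated exactly.
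\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:dllite}.}
{\em Let $N$ be in binary. For positive queries, $\cl{INF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$ if role probabilities come from a fixed finite set, and $\cl{QINF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$. Also, $\cl{DINF}[\cl{DLLite^{nf}}]$ is in $\cl{P}$.}
\begin{proof}
Let $q_1,\dots,q_r$ be the nonzero values of $1-\alpha$, for $\alpha$ in the fixed set of role probabilities. Suppose $n\geq1$. For each named element $a$ and role $R$, consider the event that $R(a,b)$ holds for some unnamed $b$, and the event that $R(b,a)$ holds for some unnamed $b$. Let $J$ be the total number of these events. Each fails with probability $0$ or $q_i^n$ for some $i$. They are independent of each other and of the root atoms over named elements. Together with those atoms, they determine whether $\mathbf{A}$ holds, in a way that does not depend on $n$.

Let $D$ be the product of the denominators of the assessments of all root atoms over named elements. Summing over all cases, we see that $D\,\pr{\mathbf{A}}$ is an integer polynomial in $q_1^n,\dots,q_r^n$ whose coefficients do not depend on $n$. Its degree is at most $J$, and its coefficients have absolute sum at most $3^JD$. We do not need to compute it.

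For $\gamma=\gamma_1/\gamma_2$, Lemma \ref{lem:sign} applies to $D(\gamma_2\pr{\Q,\E}-\gamma_1\pr{\E})$ with $s=2+2J+\lceil\log_2(D(\gamma_1+\gamma_2))\rceil$. So we can replace $N$ by $\min(N,\ell+s^\kappa)$ without changing the answer. This number can be written in unary in polynomial time, and \cite[Theorem 17]{CM} applies. A fixed specification has finitely many role probabilities, so the statements on query and domain complexity follow too.
\end{proof}

\section{A hard class of pattern avoidance problems}\label{app:patterns}

Here we prove Lemma \ref{lem:patterns}, and on the way Proposition \ref{prop:fffo}. We first encode computations as square pictures. We then give patterns for which pictures are the highest-scoring structures that avoid them, and we show that lower scores carry negligible probability. Fix a standard machine and a sign. No constant below depends on the sign.

\subsection{Computations as pictures}\label{app:pictures}

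An {\em instruction} consists of a source state, a symbol read, a target state, a symbol written, and a move in $\{-1,0,1\}$. Give each halting state exactly one instruction per symbol, which changes nothing. A {\em letter} is a tuple
\[
(\cl{bit},\cl{carry},\cl{copy},\cl{head},\cl{sym},\cl{ins})
\]
of four bits, a tape symbol and an instruction. Let $\Gamma$ be the set of letters. A {\em picture} of size $m$ puts a letter in each cell $(t,i)$, with row $t$ and column $i$ in $\{0,\dots,m-1\}$, subject to the following rules wherever the cells involved exist.
\begin{enumerate}
\item In the first row $\cl{bit}=0$, and in the first column $\cl{carry}=1$. Also,
\[
\cl{carry}(t,i+1)=\cl{bit}(t,i)\wedge\cl{carry}(t,i),\qquad
\cl{bit}(t+1,i)=\cl{bit}(t,i)\oplus\cl{carry}(t,i).
\]
\item $\cl{copy}(t+1,i)=\cl{copy}(t,i)$. In the last row $\cl{copy}=\cl{bit}$, and in the first row $\cl{sym}=\cl{copy}$.
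\item $\cl{ins}(t,i+1)=\cl{ins}(t,i)$, and the source state of $\cl{ins}(t+1,i)$ is the target state of $\cl{ins}(t,i)$. The source state is the initial state in the first row, and it is $q_\pm$ in the last row. Where $\cl{head}=1$, the instruction reads $\cl{sym}$.
\item $\cl{sym}(t+1,i)$ is the symbol written by $\cl{ins}(t,i)$ if $\cl{head}(t,i)=1$, and it is $\cl{sym}(t,i)$ otherwise.
\item $\cl{head}(0,0)=1$ and $\cl{head}(0,i+1)=0$. If $\cl{ins}(t,i)$ has move $j$, then $\cl{head}(t+1,i)$ equals $\cl{head}(t,i-j)$, and it equals $0$ if column $i-j$ does not exist.
\end{enumerate}
Let $\pi(m)$ be the number of pictures of size $m$. By rule 1, row $t$ holds the digits of $t$. By rule 2, the first tape holds the digits of $m-1$. Take $m=M(w)$ with $w$ long. By rules 3--5 and induction, row $t$ shows a configuration reached from $w$ in $t$ steps, together with an instruction that applies to it. The head stays in the picture, as its position is at most $t$. Every path halts within $m-1$ steps and then continues in a unique way. Hence
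\begin{equation}\label{eq:pictures}
\pi(M(w))=h_\pm(w)\qquad\mbox{for long }w.
\end{equation}

For a cell $(t+1,i)$ in neither the first nor the last column, call $(t,i-1)$, $(t,i)$, $(t,i+1)$ and $(t+1,i-1)$ its {\em parents}. The rules that involve only these five cells, and no border, determine its letter from the letters of its parents. In particular, $\pi(m)\leq|\Gamma|^{3m}$.

We describe pictures with binary relations $\prec$ (order), $S$ (successor) and $T_\tau$ for $\tau\in\Gamma$ (cell $(x,y)$ has letter $\tau$), and with unary relations $F$ and $L$ (first and last). Each way of violating a rule is a conjunction of an atom $T_\tau(x,y)$, some of $F(x)$, $L(x)$, $F(y)$, $L(y)$, and some formulas of the forms
\begin{equation}\label{eq:violation}
\exists z:S(x,z)\wedge T_{\tau'}(z,y),\qquad
\exists z:S(y,z)\wedge T_{\tau'}(x,z),\qquad
\exists z:S(z,y)\wedge T_{\tau'}(x,z).
\end{equation}
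Call a structure {\em perfect} if $\prec$ is a strict linear order, $S$ is its successor relation, $F$ and $L$ contain just its first and its last element respectively, each pair has exactly one letter, and no rule is violated. There are $m!\,\pi(m)$ perfect structures on $m$ elements.

\begin{proof}[Proof of Proposition \ref{prop:fffo}]
Membership follows from \cite[Theorem 4]{CM}. Take the machine of Lemma \ref{lem:machine}. Being perfect for the sign $\pm$ is expressed by a sentence $\phi_\pm$ of $\cl{FFFO}^3$, and the two sentences are mutually exclusive. Make all the relations above, and a new proposition $C$, roots with probability $1/2$. Define $Y\defax\phi_+\vee(C\wedge\neg\phi_-)$. Then $\pr{Y=1}=(1+\pr{\phi_+}-\pr{\phi_-})/2$. By (\ref{eq:pictures}), for long $w$ and $N=M(w)$ this exceeds $1/2$ if and only if $w\in\mathcal{X}$.
\end{proof}

\subsection{Perfect structures as extremal structures}

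Call a structure on a set $V$ of $m\geq1$ elements {\em admissible} if no values of the logvars, distinct or not, satisfy any of the following:
\begin{enumerate}
\item[(a)] $x\prec y\wedge y\prec x$; \quad $x\prec y\wedge y\prec z\wedge z\prec x$;
\item[(b)] $S(x,x)$; \quad $S(x,y)\wedge y\prec x$; \quad $S(x,y)\wedge x\prec z\wedge z\prec y$;
\item[(c)] $S(x,y)\wedge S(x,z)\wedge y\prec z$; \quad $S(y,x)\wedge S(z,x)\wedge y\prec z$;
\item[(d)] $F(x)\wedge y\prec x$; \quad $L(x)\wedge x\prec y$;
\item[(e)] $T_\tau(x,y)\wedge T_{\tau'}(x,y)$, for $\tau\neq\tau'$;
\item[(f)] the violations of rules, written as in (\ref{eq:violation}).
\end{enumerate}
Once all logvars but $x$ are quantified existentially, these are finitely many connected patterns. Define the {\em score} of a structure as
\[
11\,|{\prec}|+|S|+|F|+|L|+\sum_{\tau}|T_\tau|.
\]
Perfect structures are admissible and have score $s(m)=11\binom{m}{2}+m^2+m+1$. The {\em deficit} $\Delta$ of a structure is $s(m)$ minus its score.

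\begin{Proposition}\label{prop:deficit}
Every admissible structure has $\Delta\geq0$, with equality only if it is perfect. There is an integer $c_0$, depending only on $|\Gamma|$, such that for all $m,\Delta\geq1$ at most $m!\,2^{c_0m\Delta}$ admissible structures on $V$ have deficit $\Delta$.
\end{Proposition}
\begin{proof}
By (a), $\prec$ is irreflexive and asymmetric. Let $d=\binom m2-|{\prec}|$ be the number of unordered pairs of distinct incomparable elements. Let $D$ be the union of these pairs, so $|D|\leq2d$. On $V\setminus D$ the relation $\prec$ is a tournament without directed triangles, hence a linear order. By (b), the restriction $S_0$ of $S$ to $V\setminus D$ is contained in the successor relation of this order. Put $u=m-1-|S_0|\geq0$. Let $e$ be the number of {\em empty} cells, that is, pairs with no letter. By (e), $\sum_\tau|T_\tau|=m^2-e$.

We bound the rest of $S$. By (c), the $S$-successors of an element are pairwise incomparable, and so are its $S$-predecessors. So an element of $D$ has at most one successor and one predecessor outside $D$, and at most $4d$ pairs of $S$ have exactly one end in $D$. Now let $S_1=S\cap D^2$, let $\mathrm{out}$ and $\mathrm{in}$ denote degrees in $S_1$, and let $\iota(x)$ count the other elements incomparable with $x$. For $(x,y)\in S_1$ we have $\mathrm{out}(x)\leq1+\iota(y)$ and $\mathrm{in}(y)\leq1+\iota(x)$. Therefore
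\[
2|S_1|\leq\sum_{(x,y)\in S_1}\Bigl(\frac{\mathrm{out}(x)}{\mathrm{in}(y)}+\frac{\mathrm{in}(y)}{\mathrm{out}(x)}\Bigr)
\leq2\sum_{x\in D}(1+\iota(x))\leq8d.
\]
Altogether $|S|\leq m-1-u+8d$. By (d), each of $F$ and $L$ consists of pairwise incomparable elements, so each has size at most $1+d$. Adding these bounds,
\[
\Delta\geq 11d+(u-8d)-2d+e=d+u+e.
\]
If $\Delta=0$, then $d=u=e=0$, and consequently $|F|=|L|=1$. By (d) and (f), the structure is perfect.

Now let $\Delta\geq1$, so that $d,u,e\leq\Delta$. We describe an admissible structure by listing:
\begin{itemize}
\item the sets $D$, $F$ and $L$ (at most $2^{3m}$ choices);
\item the order on $V\setminus D$, and $S_0$ (at most $m!\,2^m$ choices);
\item all binary atoms with an argument in $D$ (at most $2^{4m\Delta(|\Gamma|+2)}$ choices);
\item the empty cells in $(V\setminus D)^2$ (at most $(m^2+1)^\Delta$ choices);
\item the letters of the other cells in $(V\setminus D)^2$.
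\end{itemize}
For the last item, note that $S_0$ cuts $V\setminus D$ into at most $u+1$ maximal paths. Consider a nonempty cell $(x,y)$ where $x$ does not start a path and $y$ neither starts nor ends one. It has four parents along $S_0$, all earlier in lexicographic order. If they are nonempty, then by (f) their letters determine the letter of $(x,y)$. An empty cell is a parent of at most four cells. So at most $3m(u+1)+4e\leq10m\Delta$ letters need to be listed. The product of all these bounds is $m!\,2^{O(m\Delta)}$.
\end{proof}

\subsection{From scores to fair coins}

\begin{proof}[Proof of Lemma \ref{lem:patterns}]
Increase $c_0$ if necessary so that $\pi(m)\leq2^{c_0m}$, and let $c=c_0+1$. For each relation $X$ among $\prec,S,F,L,T_\tau$, let $\omega_X$ be its coefficient in the score. Put in $\mathcal{R}$ relations $X_1,\dots,X_{c\,\omega_X}$, each with one more argument than $X$. An $\mathcal{R}$-structure then yields a {\em derived} structure, through
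\[
X(\vec{a})\quad\Longleftrightarrow\quad\bigvee_{j=1}^{c\,\omega_X}\exists v:X_j(\vec{a},v).
\]
Substitute these formulas into the patterns (a)--(f). Each atom has at most two logvars, so we can take for $v$ one of $x,y,z$ that does not occur in it. Conjunction and existential quantification distribute over disjunction. Hence each pattern becomes a finite disjunction of connected patterns over $\mathcal{R}$, still with three logvars. Let $\Pi_\pm$ collect all the disjuncts. An $\mathcal{R}$-structure avoids $\Pi_\pm$ exactly when its derived structure is admissible.

In a uniformly random $\mathcal{R}$-structure on $m\geq1$ elements, the derived atoms are independent, and an $X$-atom is false with probability $2^{-cm\omega_X}$. Let $\Omega(m)=(|\Gamma|+12)m^2+2m$ be the score of the structure in which every atom is true, and put
\[
g_0(m)=cm\,(\Omega(m)-s(m))=c\Bigl(\bigl(|\Gamma|+\tfrac{11}{2}\bigr)m^3+\tfrac{13}{2}m^2-m\Bigr).
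\]
This polynomial has the required form. A given derived structure with deficit $\Delta$ has probability $\eta\,2^{-g_0(m)-cm\Delta}$. Here the power of two accounts for its false atoms, and $\eta$, with $1-\Omega(m)2^{-cm}\leq\eta\leq1$, accounts for its true atoms. Write the probability of being admissible as $m!\,2^{-g_0(m)}f(m)$. Proposition \ref{prop:deficit} gives
\[
\bigl(1-\Omega(m)2^{-cm}\bigr)\pi(m)\;\leq\;f(m)\;\leq\;\pi(m)+\sum_{\Delta\geq1}2^{-m\Delta}.
\]
Hence $f(m)\leq2^{c_0m}+1\leq2^{cm}$, and $|f(m)-\pi(m)|\leq(\Omega(m)+2)2^{-m}$, which tends to zero. For $m=0$ we have $f(0)=1$. Together with (\ref{eq:pictures}), this proves the lemma.
\end{proof}

\end{document}
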